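# Gain-Induced Ambiguity in Time-Delayed Multi-Agent Rendezvous: When Is Uniform Rescaling the Worst Case?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust risk analysis of a rendezvous network requires semidefinite bounds on its steady-state covariance. With communication delay and uncertain gains, such bounds have been derived only when all gains are rescaled by a common factor. We ask whether independent errors on the links can be worse. We consider connected undirected networks with a common delay $\tau$ and constant relative gain errors of size at most $\alpha$, within the stability region. In three spectral regimes, which include the two treated previously, uniform rescaling determines the optimal bounds for every admissible $\alpha$. Outside these regimes independent errors can be worse. To first order in $\alpha$, they enlarge the ambiguity radius by a factor of at most $\Gamma_\star\approx1.1302$, and this constant is optimal. We also compute the largest amplification of relative gain errors over all networks whose largest Laplacian eigenvalue satisfies $\tau\lambda_n\le\theta$. There is no amplification exactly when $\theta\le\theta_1\approx0.8261$, whereas uniform rescaling suggests the threshold $1.0299$. The results rest on an explicit bound for the derivative of the covariance in terms of the two extreme nonzero Laplacian eigenvalues.

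## I. Introduction

Agents that negotiate a meeting time over a noisy, delayed network do not reach exact agreement. Their disagreement settles to a Gaussian law, whose covariance determines how often an agent fails and how its failure affects the others [2], [3]. The feedback gains are known only approximately, so the covariance is also uncertain.

Pandey and Motee [1] describe this uncertainty by an ambiguity set of the form $(1-\varepsilon^-)\Sigma_0\preceq\Sigma\preceq(1+\varepsilon^+)\Sigma_0$ and maximize the cascading risk over it. Without delay, the covariance decreases when any gain increases. The extreme cases then occur when all gains move together.

Delay destroys this monotonicity. Slow modes benefit from larger gains, while fast modes are harmed by them. Independent errors also rotate the Laplacian eigenvectors and so couple the two kinds of modes. It is therefore unclear whether uniform rescaling remains the worst case, or even a good approximation to it in large networks.

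### Our Contributions

All results concern connected undirected networks with a common delay and time-invariant gain errors that preserve stability.

- We bound the ambiguity radii under arbitrary gain errors by an explicit function of the two extreme nonzero Laplacian eigenvalues (Theorem 1).
- In three spectral regimes we find the radii exactly, for errors of finite size, and show that uniform rescaling attains them (Theorem 2).
- We compute the largest amplification of relative gain errors over all networks with $\tau\lambda_n\le\theta$ (Theorem 3).
- To first order in the error size, we show that arbitrary errors exceed uniform ones by a factor of at most $\Gamma_\star\approx1.1302$. Long cycles with alternating gains approach this factor (Theorem 4).

### Relation to Prior Work

The closest result is [1, Proposition 4]. It gives the radii when the spectrum stays on one side of the variance-minimizing eigenvalue. As the remark following it explains, its derivation is restricted to uniform rescaling, and arbitrary errors under delay are left open. Theorem 2 shows that the same radii cover arbitrary errors, and Theorem 1 applies to all remaining stable networks.

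Ghaedsharaf, Siami, Somarakis and Motee proved that the total variance is convex in the gains [4] and computed its derivative with respect to one gain [5]. Those results concern a scalar performance measure, while an ambiguity set must control every direction.

In matrix analysis, Bhatia and Sinha [6] studied when the norm of the derivative of a matrix function is attained in a commuting direction. Audenaert [7] bounded the associated Schur multiplier norms for convex and concave functions. Our question is a relative version of the former problem. We use the standard method of bounding a Schur multiplier by a difference of positive semidefinite matrices; see [8]. Norms of $2\times2$ multipliers are also classical; see [9]. The new ingredient is the reduction to two eigenvalues in Lemma 2.

## II. Preliminaries and Notation

We write $A\preceq B$ if $B-A$ is positive semidefinite, $\|A\|$ for the operator norm, and $A\circ B$ for the entrywise product. Divided differences are denoted by $f[x,y]$ and $f[x,y,z]$, and $\operatorname{sinc}r=(\sin r)/r$.

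*Spectral Graph Theory:* A graph on $n\ge2$ nodes with edge weights $\omega=(\omega_e)$ has Laplacian
$$L(\omega)=\sum_{e=\{i,j\}}\omega_e(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top .$$

**Assumption 1.** The graph is simple, undirected and connected, and its edge weights are positive.

We regard Laplacians and covariances as operators on $\mathbf 1_n^\perp$. There $L$ is positive definite, with eigenvalues $\lambda_2\le\dots\le\lambda_n$.

*Matrix Analysis:* The Thompson distance between positive definite matrices is
$$d_T(A,B)=\min\{r\ge0:\ e^{-r}A\preceq B\preceq e^rA\}.$$
We use two standard facts [10]. The Schur product theorem states that $A,B\succeq0$ implies $A\circ B\succeq0$. The Daleckii–Krein formula states that, for $f\in C^1$ and $A=\operatorname{diag}(x_i)$, the derivative of $f(A)$ in a Hermitian direction $E$ is $Df(A)[E]=\big(f[x_i,x_j]\big)\circ E$.

## III. Problem Formulation

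The agents' beliefs about the rendezvous time obey
$$\mathrm d\mathbf x_t=-L\,\mathbf x_{t-\tau}\,\mathrm dt+b\,\mathrm d\mathbf w_t ,$$
where $\tau>0$, $b\ne0$, and $\mathbf w_t$ is a standard Brownian motion. The observable $\mathbf y_t$ is the deviation of $\mathbf x_t$ from its average. If $\tau\lambda_n<\pi/2$, then $\mathbf y_t$ converges in law to $\mathcal N(0,\Sigma)$, where ([2], [1, Lemma 1])
$$\Sigma=b^2\tau f(\tau L),\qquad f(x)=\frac{h(x)}{2x},\qquad h(x)=\frac{\cos x}{1-\sin x}.\tag{1}$$

Let $\omega_0$ be the nominal weights, with Laplacian $L_0$ and covariance $\Sigma_0$. Put $p_0=\tau\lambda_2(L_0)$ and $q_0=\tau\lambda_n(L_0)$. The true weights lie in the box
$$\mathcal W_\alpha=\{\omega:\ |\omega_e-\omega_{0,e}|\le\alpha\,\omega_{0,e}\ \text{for every edge }e\}.$$

**Assumption 2.** We have $0<\alpha<1$ and $(1+\alpha)q_0<\pi/2$, so every network in $\mathcal W_\alpha$ is stable.

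**Definition 1.** The *ambiguity radii* $\varepsilon^\pm$ are the smallest numbers such that
$$(1-\varepsilon^-)\Sigma_0\preceq\Sigma(\omega)\preceq(1+\varepsilon^+)\Sigma_0\qquad\text{for all }\omega\in\mathcal W_\alpha .\tag{2}$$
The *sensitivity* of the nominal network is $S=\lim_{\alpha\downarrow0}\varepsilon^\pm/\alpha$. The *uniform sensitivity* $S_u$ is defined in the same way, using only the weights $(1+t)\omega_0$ with $|t|\le\alpha$.

Lemma 1 shows that these limits exist and do not depend on the sign. Without delay, $\Sigma=\tfrac12b^2L^{-1}$, so $1\pm\varepsilon^\pm=1/(1\mp\alpha)$ and $S=S_u=1$.

**Problem Statement:** Determine when uniform rescaling attains the radii in (2), how far $S$ can exceed $S_u$, and how much delay can be tolerated before $S$ exceeds its delay-free value.

Section IV develops the reduction to two eigenvalues. Section V applies it to the ambiguity set, and Section VI gives the sharp limits. Sections VII and VIII present extremal graphs and examples. All proofs are in the Appendix.

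## IV. Preliminary Results

### A. Relative Derivative of the Covariance

Since $h'=h\sec x$, the relative sensitivity of a single mode is
$$s(x)=\frac{xf'(x)}{f(x)}=\frac{x}{\cos x}-1 .$$
On $[0,\pi/2)$ this function is convex, with $s(0)=-1$ and $s'\ge1$. Define $\bar x\approx0.7391$ by $s(\bar x)=0$ and $\hat x\approx1.0299$ by $s(\hat x)=1$. The function $f$ decreases before $\bar x$ and increases after it.

The coupling of two modes is described by the kernel
$$m(x,y)=\frac{\sqrt{xy}\,f[x,y]}{\sqrt{f(x)f(y)}},\qquad m(x,x)=s(x).$$
For given points $x_1,\dots,x_N$, we write $\mathbf m=\big(m(x_i,x_j)\big)$.

**Lemma 1.** With $a=(x+y)/2$ and $r=(y-x)/2$,
$$m(x,y)=\frac{a\operatorname{sinc}r-\cos a}{\sqrt{\cos x\cos y}},\tag{3}$$
so $m$ extends continuously to $[0,\pi/2)^2$. If $A=\operatorname{diag}(x_i)$ with $0<x_i<\pi/2$, then
$$f(A)^{-1/2}\,Df(A)\big[A^{1/2}XA^{1/2}\big]\,f(A)^{-1/2}=\mathbf m\circ X.\tag{4}$$
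Moreover, $S_u=\max\{|s(p_0)|,|s(q_0)|\}$. In an eigenbasis of $A=\tau L_0$,
$$S=\max\big\{\|\mathbf m\circ X\|:\ X=L_0^{-1/2}L(\omega')L_0^{-1/2},\ |\omega'_e|\le\omega_{0,e}\big\}.\tag{5}$$

Every $X$ in (5) satisfies $\|X\|\le1$. Uniform rescaling corresponds to $X=\pm I$ and involves only the diagonal of $\mathbf m$.

### B. Reduction to the Extreme Eigenvalues

For $0\le p\le q<\pi/2$, set
$$C=m(p,q),\qquad P=\begin{pmatrix}s(p)&C\\C&s(q)\end{pmatrix},\qquad \mu=\frac{|s(p)+s(q)|}2,\qquad \nu=\frac{s(q)-s(p)}2 .$$
Let $\gamma=\gamma(p,q)=\mu+\nu=\max\{|s(p)|,|s(q)|\}$, and define
$$\Gamma(p,q)=\begin{cases}\gamma,& C^2\le\mu\gamma,\\[4pt] \sqrt{\gamma^2+\dfrac{(C^2-\mu\gamma)^2}{C^2-\mu^2}},& C^2>\mu\gamma .\end{cases}\tag{6}$$
Since $\mu\le\gamma$, we have $\gamma^2\le\Gamma^2\le\gamma^2+C^2$.

The next lemma represents each intermediate mode as a mixture of the two extreme modes, with total weight at most one. The error of this representation is controlled by the unused weight.

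**Lemma 2.** Let $0\le p<q<\pi/2$. There are functions $\phi_1,\phi_2\ge0$ on $[p,q]$ with $\phi_1+\phi_2\le1$, and positive semidefinite kernels $R_\pm$ on $[p,q]$, such that, with $\phi=(\phi_1,\phi_2)^\top$,
$$m(x,y)=\phi(x)^\top P\,\phi(y)+R_+(x,y)-R_-(x,y),\tag{7}$$
$$R_+(x,x)+R_-(x,x)\le\frac\nu2\Big(1-\big(\phi_1(x)+\phi_2(x)\big)^2\Big).\tag{8}$$

For $0\le z\le1$, let $X_z$ denote any matrix $\begin{pmatrix}-z&\bar\eta\\ \eta&z\end{pmatrix}$ with $|\eta|^2=1-z^2$. It is Hermitian and has norm one.

**Proposition 1.** Let $0\le p\le q<\pi/2$. For any number of points $x_i\in[p,q]$ and every Hermitian $X$,
$$\|\mathbf m\circ X\|\le\Gamma(p,q)\,\|X\|.\tag{9}$$
The two points $p,q$ already attain this constant:
$$\|P\circ X_z\|=z\nu+\sqrt{z^2\mu^2+(1-z^2)C^2},\qquad \max_{0\le z\le1}\|P\circ X_z\|=\Gamma(p,q).\tag{10}$$
In particular, $\Gamma$ is continuous and does not decrease when the interval $[p,q]$ is enlarged.

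### C. Evaluation of the Bound

Let $\theta_1\approx0.8261$ be the root in $(0,\pi/2)$ of $\theta+2=2(\sin\theta+\cos\theta)$. Let $\theta_2\approx1.0905$ be the root in $(\hat x,\pi/2)$ of $h(\theta)s(\theta)(s(\theta)-1)=2$. Finally, put
$$\Gamma_\star=\sqrt{1+1/h(\hat x)}\approx1.1302 .$$

**Lemma 3.**

(a) If $0\le p\le\bar x$, then $\Gamma(p,\bar x)=|s(p)|$.

(b) If $\bar x\le q<\pi/2$, then $0\le m(\bar x,q)\le s(q)/2$ and $\Gamma(\bar x,q)=s(q)$.

(c) With $s=s(\theta)$ and $h=h(\theta)$,
$$\Gamma(0,\theta)=\begin{cases}1,&0\le\theta\le\theta_1,\\[3pt] \sqrt{\dfrac{4(1+sh)}{h\,\big(4-h(1-s)^2\big)}},&\theta_1<\theta<\theta_2,\\[8pt] s,&\theta_2\le\theta<\pi/2 .\end{cases}\tag{11}$$
In the middle range, $\Gamma(0,\theta)>\max\{1,s\}$.

(d) For all $0\le p\le q<\pi/2$, we have $\Gamma(p,q)\le\Gamma_\star\,\gamma(p,q)$, with equality at $(p,q)=(0,\hat x)$.

## V. Quantifying Distributional Ambiguity

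### A. Ambiguity under Arbitrary Gain Errors

We first give bounds that need no spectral condition beyond stability.

**Theorem 1.** (a) Let $\omega,\omega'$ be positive weights on the same connected graph. Suppose the nonzero eigenvalues of $\tau L(\omega)$ and $\tau L(\omega')$ lie in $[p,q]\subset[0,\pi/2)$. Then
$$d_T\big(\Sigma(\omega),\Sigma(\omega')\big)\le\Gamma(p,q)\,\max_e\Big|\log\frac{\omega_e}{\omega'_e}\Big|.\tag{12}$$

(b) Under Assumptions 1 and 2,
$$1-\varepsilon^-\ge\frac1{1+\alpha\,\Gamma(p_0,q_0)},\qquad 1+\varepsilon^+\le(1-\alpha)^{-\Gamma((1-\alpha)p_0,\,(1+\alpha)q_0)} .$$

These bounds do not depend on the number of agents or on the Laplacian eigenvectors. If $(1+\alpha)q_0\le\theta_1$, they show that the radii are no larger than without delay.

### B. Regimes in Which Uniform Rescaling Is the Worst Case

**Theorem 2.** Let Assumptions 1 and 2 hold.

(i) If $(1+\alpha)q_0\le\bar x$, then
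$$1-\varepsilon^-=\frac{f((1+\alpha)p_0)}{f(p_0)},\qquad 1+\varepsilon^+=\frac{f((1-\alpha)p_0)}{f(p_0)} .$$

(ii) If $(1-\alpha)p_0\ge\bar x$, then
$$1-\varepsilon^-=\frac{f((1-\alpha)q_0)}{f(q_0)},\qquad 1+\varepsilon^+=\frac{f((1+\alpha)q_0)}{f(q_0)} .$$

(iii) The formulas in (ii) also hold if $(1-\alpha)q_0\ge\theta_2$, with no condition on $p_0$.

In each case the two radii are attained at the weights $(1\pm\alpha)\omega_0$.

Cases (i) and (ii) are the regimes of [1, Proposition 4]. The radii agree with those given there, once the labels $\pm$ in its second case are interchanged. Case (iii) covers networks close to instability, even if they also have very slow modes.

**Remark 1.** The proofs of the bounds use only $(1-\alpha)L_0\preceq L\preceq(1+\alpha)L_0$. They therefore also cover rewiring and sparsification that respect this inequality.

**Remark 2.** The distributionally robust cascading risk of [1] is a supremum over Gaussian laws satisfying (2). With the radii above, it bounds the cascading risk of every network in $\mathcal W_\alpha$. Theorem 2 identifies the smallest ambiguity set of the form (2). It does not assert that uniform rescaling maximizes the risk of a particular pair of agents.

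## VI. Fundamental Limits

### A. Amplification of Gain Errors by Delay

**Theorem 3.** Let $0<\theta<\pi/2$, and consider all connected networks, of any size, with $\tau\lambda_n\le\theta$. The supremum of $S$ over this class is $\Gamma(0,\theta)$, given by (11). This is also the smallest constant for which (12) holds throughout the class. In particular, $S\le1$ for every network in the class if and only if $\theta\le\theta_1$.

By contrast, $S_u\le1$ whenever $\tau\lambda_n\le\hat x$. For $\theta_1<\theta<\hat x$, the class thus contains networks that damp small uniform errors and amplify some small non-uniform ones.

### B. The Cost of Non-Uniform Errors

**Theorem 4.** Every connected network with $\tau\lambda_n<\pi/2$ satisfies
$$S_u\le S\le\Gamma(p_0,q_0)\le\Gamma_\star\,S_u .$$
No smaller constant can replace $\Gamma_\star$ in the inequality $S\le\Gamma_\star S_u$. Moreover, $S=S_u$ unless $p_0<\bar x<q_0<\theta_2$.

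To first order in $\alpha$, a radius computed from uniform rescaling therefore becomes valid for all gain errors when it is increased by $13.02\%$.

## VII. Special Graph Topologies

The lower bounds in Section VI come from one family of graphs.

**Lemma 4.** Fix $\theta\in(0,\pi/2)$ and $z\in(0,1)$. Give the edges of the cycle on $2N$ nodes the alternating weights $\omega_\pm=\theta(1\pm z)/(4\tau)$. Then $\tau\lambda_n=\theta$. Let $X$ be the matrix in (5) for the error $\omega'=\omega_+$ on the heavy edges and $\omega'=-\omega_-$ on the light edges. Then
$$\liminf_{N\to\infty}\|\mathbf m\circ X\|\ge\|P\circ X_z\|,$$
where $P$ is formed from the interval $[0,\theta]$.

This error couples a very slow mode to a very fast one, as equality in (9) requires. For $\theta=\hat x$, the best ratio $\omega_+/\omega_-$ is approximately $16.4$.

## VIII. Case Studies

The following values are direct evaluations of the formulas above.

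### A. Networks with Equal Weights

The main example of [1] has $n=21$, $\tau=0.05$, all weights equal to $0.5$, and $\alpha=0.05$. Every connected topology then has $q_0\le0.525$, so Theorem 2(i) applies. Under independent errors on all edges, the radii are as follows.

| Graph | $\varepsilon^-$ | $\varepsilon^+$ |
|---|---|---|
| Complete | $0.0181$ | $0.0214$ |
| Path | $0.0476$ | $0.0526$ |

For the complete graph, delay reduces both radii to less than half their delay-free values.

### B. A Three-Agent Path

Take $\tau=0.05$ and edge weights $9.75$ and $1.35$. Then $p_0=0.0975$, $q_0=1.0125$, and $S_u\approx0.911$. Errors of opposite sign on the two edges give $X=\pm X_z$ with $z=56/61$, and (10) yields $S\approx1.004$. The bound of Theorem 4 is $\Gamma(p_0,q_0)\approx1.005$. With three agents, uniform rescaling can thus already miss a factor of $1.10$.

## IX. Conclusion

Uniform rescaling gives the exact ambiguity radii in the three regimes of Theorem 2. On every stable network it is accurate to first order within the optimal factor $\Gamma_\star$. Relative gain errors are never amplified while $\tau\lambda_n\le\theta_1$, and this threshold is sharp.

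Outside the three regimes, Theorem 1 bounds the radii for finite $\alpha$ but does not determine them. Their exact values, and the gains that maximize the risk of a prescribed pair of agents, remain open.

## Appendix

### Proof of Lemma 1

From $h(x)=\tan(\pi/4+x/2)$ we obtain
$$\frac{h(y)-h(x)}{\sqrt{h(x)h(y)}}=\frac{2\sin r}{\sqrt{\cos x\cos y}},\qquad \frac{h(y)+h(x)}{\sqrt{h(x)h(y)}}=\frac{2\cos a}{\sqrt{\cos x\cos y}} .$$
Substituting these into
$$m(x,y)=\frac{xh(y)-yh(x)}{(y-x)\sqrt{h(x)h(y)}}$$
gives (3). Identity (4) is the Daleckii–Krein formula.

For $\omega=\omega_0+\alpha\omega'$, equations (1) and (4) give
$$\Sigma_0^{-1/2}\Sigma(\omega)\Sigma_0^{-1/2}=I+\alpha\,\mathbf m\circ X+O(\alpha^2),$$
uniformly over the admissible $\omega'$. This set is invariant under $\omega'\mapsto-\omega'$, so both limits in Definition 1 equal (5). Taking $X=\pm I$ and using the monotonicity of $s$ gives $S_u$. ∎

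### Proof of Lemma 2

Put $\xi=2x/\pi$, and let $\xi_1<\xi_2$ correspond to $p,q$. Write
$$\kappa=4/\pi,\qquad H(\xi)=h(\pi\xi/2),\qquad \Pi(\xi)=(\xi-\xi_1)(\xi_2-\xi).$$

*Step 1: An indefinite Gram representation.* Since $H(\xi)=\cot(\pi(1-\xi)/4)$ and $H(0)=1$, the partial fraction expansion of the cotangent gives
$$\frac{H(\xi)}{\xi}=\frac1\xi+\kappa\sum_{k\in1+4\mathbb Z}\frac1{k(k-\xi)} .\tag{13}$$
All terms are positive on $(0,1)$. Keeping only $k=1$ shows that $H(\xi)\ge1/(1-\xi)$.

Define $W(\xi)=(1-\xi)\sqrt{H(\xi)}$ and $K(\xi)=(v(\xi),g(\xi))\in\mathbb R^2\oplus\ell^2$, where
$$v(\xi)=(1-\xi,\ \sqrt\kappa\,\xi),\qquad g_k(\xi)=\sqrt{\frac\kappa{|k|}}\,\frac{\xi(1-\xi)}{k-\xi}\quad(k\in1+4\mathbb Z,\ k\ne1).$$
Let $J_0=\operatorname{diag}(-1,1)$, $J_1=\operatorname{diag}(\operatorname{sgn}k)$ and $J=J_0\oplus J_1$. Taking divided differences in (13) yields
$$m(x,x')=\frac{\langle JK(\xi),K(\xi')\rangle}{W(\xi)W(\xi')}.\tag{14}$$

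*Step 2: The curve $g$ is nearly affine.* For $\xi\in[0,1]$,
$$g_k[\xi_1,\xi_2,\xi]=\sqrt{\frac\kappa{|k|}}\,\frac{k(1-k)}{(k-\xi_1)(k-\xi_2)(k-\xi)} .$$
Separating $k=4j+1$ and $k=-(4j-1)$, we find
$$\|g[\xi_1,\xi_2,\xi]\|^2\le\kappa\sum_{j\ge1}\Big(\frac{4j+1}{(4j)^4}+\frac{(4j)^2}{(4j-1)^5}\Big)\le\kappa\Big(\frac{5\zeta(3)}{256}+\frac{16}{243}+0.031\,(\zeta(3)-1)\Big)<\frac18 .$$
Here we used $4j+1\le5j$ for $j\ge1$, and $4j-1\ge3.5j$ for $j\ge2$.

Let $T:\mathbb R^2\to\ell^2$ be the linear map with $Tv(\xi_i)=g(\xi_i)$ for $i=1,2$. Then $Tv(\xi)$ is the affine interpolant of $g$. Hence $e(\xi)=g(\xi)-Tv(\xi)$ satisfies
$$\|e(\xi)\|\le|\Pi(\xi)|/\sqrt8\qquad(0\le\xi\le1).$$
Apply this at $\xi=0$ and $\xi=1$, where $g$ vanishes. Since $\kappa>1$, it follows that
$$\|T\|\le\frac{\xi_1\xi_2+(1-\xi_1)(1-\xi_2)}{\sqrt8}\le\frac1{\sqrt8}.$$

*Step 3: Projection onto the extreme modes.* From now on $\xi\in[\xi_1,\xi_2]$. Set
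$$w=(J_0+T^*J_1T)^{-1}T^*J_1e,\qquad \rho=(-w,\ e-Tw).$$
The inverse exists and has norm at most $8/7$. Therefore
$$\|w\|\le\frac\Pi7,\qquad \|\rho\|^2\le\frac{\Pi^2}{49}+\frac18\Big(\frac{8\Pi}7\Big)^2=\frac{9\Pi^2}{49}.\tag{15}$$
By the choice of $w$, we have $\langle J\rho,(y,Ty)\rangle=0$ for every $y\in\mathbb R^2$. Thus $\rho$ is $J$-orthogonal to $K(\xi_1)$ and $K(\xi_2)$. Writing $v(\xi)+w=a_1v(\xi_1)+a_2v(\xi_2)$, we obtain
$$K(\xi)=a_1K(\xi_1)+a_2K(\xi_2)+\rho .$$
Now (14) gives (7), with $\phi_i=a_iW(\xi_i)/W(\xi)$. The kernels $R_\pm$ are the Gram kernels of the coordinates of $\rho/W$ on which $J=\pm1$, so
$$R_+(x,x)+R_-(x,x)=\|\rho\|^2/W^2 .$$

For an affine function $\ell$, the linear functional $y\mapsto\ell(0)y_1+\ell(1)y_2/\sqrt\kappa$ sends $v(\xi)$ to $\ell(\xi)$. Since $\sqrt{1+1/\kappa}<7/5$, the bound on $w$ gives
$$\big|a_1\ell(\xi_1)+a_2\ell(\xi_2)-\ell(\xi)\big|\le\frac{\Pi}5\,\max_{[0,1]}|\ell| .\tag{16}$$
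The choices $\ell(t)=\xi_2-t$ and $\ell(t)=t-\xi_1$ show that $a_1,a_2\ge0$.

*Step 4: The unused weight.* Put $\vartheta=\pi(1-\xi)/2$. Differentiation gives
$$-W''=\frac{\pi\sqrt H}{2\sin\vartheta}\Big(1-\frac{\vartheta(1+2\cos\vartheta)}{4\sin\vartheta}\Big)\ge\frac{\pi\sqrt H}{4\sin\vartheta\,(1+\cos\vartheta)}\ge\frac{\pi\sqrt H}{3\sqrt3}>\frac35\sqrt H$$
on $[0,1)$. The first inequality uses $\vartheta\le2\tan(\vartheta/2)$. Thus $W$ is concave. As $W'(0)=\pi/4-1<0$, it decreases to $W(1^-)=0$.

Let $\ell$ be the affine interpolant of $W$ at $\xi_1,\xi_2$. It is decreasing, and concavity gives $\ell(1)\ge0$. Hence
$$\max_{[0,1]}|\ell|=\ell(0)\le \frac{W(\xi_1)}{1-\xi_1}=\sqrt{H(\xi_1)} .$$
Since $H$ is increasing, the bound on $W''$ gives $W(\xi)-\ell(\xi)\ge\frac3{10}\sqrt{H(\xi_1)}\,\Pi$. Combining this with (16) and $H\ge1$,
$$W(\xi)-a_1W(\xi_1)-a_2W(\xi_2)\ge\Pi/10 .$$
With $u=\Pi/W$, this reads $\phi_1+\phi_2\le1-u/10$.

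*Step 5: The remainder.* From Step 1, $W(\xi)\ge\sqrt{1-\xi}\ge\sqrt{\xi_2-\xi}$. Therefore
$$u\le(\xi-\xi_1)\sqrt{\xi_2-\xi}\le\frac{2}{3\sqrt3}(\xi_2-\xi_1)^{3/2}\le\frac\pi8(\xi_2-\xi_1)=\frac{q-p}4\le\frac\nu2,$$
where the last inequality uses $s'\ge1$. The same chain shows that $u<1$, so
$$1-(\phi_1+\phi_2)^2\ge\frac u{10}\Big(2-\frac u{10}\Big)\ge0.19\,u\ge\frac9{49}u .$$
By (15), $\|\rho\|^2/W^2\le\frac9{49}u^2$, and (8) follows. ∎

The next auxiliary result also allows asymmetric bounds on $X$, which are needed for Theorem 2.

**Lemma 5.** Let $0\le p<q<\pi/2$ and $\beta\ge1$. Suppose $P=P_+-P_-$ with real $P_\pm\succeq0$. Suppose also that both diagonal entries of $P_++\beta P_-$ are at most $\Theta$, and that $\beta\nu\le2\Theta$. Then, for points in $[p,q]$,
$$-\beta I\preceq X\preceq I\quad\Longrightarrow\quad\mathbf m\circ X\preceq\Theta I .$$

*Proof.* By Lemma 2, $m=m_+-m_-$, where the kernels $m_\pm(x,y)=\phi(x)^\top P_\pm\phi(y)+R_\pm(x,y)$ are positive semidefinite. The Schur product theorem gives
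$$\mathbf m\circ X\preceq(\mathbf m_++\beta\mathbf m_-)\circ I .$$
Every entry of the positive semidefinite matrix $P_++\beta P_-$ is at most $\Theta$. With $\sigma=\phi_1+\phi_2$, each diagonal entry on the right is therefore at most
$$\Theta\sigma^2+\frac{\beta\nu}2(1-\sigma^2)\le\Theta.\qquad∎$$

### Proof of Proposition 1

If $p=q$, the kernel is constant and the claims are immediate. Let $p<q$. Since $\nu\le\Gamma$, it suffices for (9) to find a matrix $Z\succeq\pm P$ with both diagonal entries equal to $\Gamma$. Lemma 5 then applies to $\pm X/\|X\|$, with $\beta=1$ and $P_\pm=(Z\pm P)/2$.

After a change of sign and a permutation of indices, we may assume that
$$P=\begin{pmatrix}\mu-\nu&C\\C&\mu+\nu\end{pmatrix}.$$

If $C^2\le\mu\gamma$, give $Z$ the off-diagonal entry $C$. Then $Z-P=\operatorname{diag}(2\nu,0)$ and $Z+P=2\begin{pmatrix}\mu&C\\C&\gamma\end{pmatrix}$. Both are positive semidefinite.

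If $C^2>\mu\gamma$, put $D=C^2-\mu^2>\mu\nu$. Formula (6) is equivalent to $\Gamma^2=C^2(D+\nu^2)/D$. Give $Z$ the off-diagonal entry $\Gamma\mu/C$. Then $Z\pm P$ have nonnegative trace, and their determinants equal $\Gamma^2D/C^2-(D+\nu^2)=0$. This proves (9).

For the original $P$, the matrix $P\circ X_z-z\nu I$ has trace zero, and computing its determinant gives the first formula in (10). Its value is $\Gamma$ at $z=1$ in the first case. In the second case its value is $\Gamma$ at
$$z^2=\frac{C^2\nu^2}{D(D+\nu^2)},$$
which is less than one because $D>\mu\nu$. Together with (9), this proves (10).

Continuity follows from (10). Monotonicity follows by applying (9), on the larger interval, to the endpoints of the smaller one. ∎

### Proof of Lemma 3

In each part, $a$ and $r$ denote the midpoint and half-length of the interval under consideration.

(a) Here $\mu=\gamma/2$, so we must show that $C^2\le s(p)^2/2$. We have $a+r=\bar x$ and $r\le a$. Hence $r<0.37$, $ar<0.137$, $\sin a>0.36$ and $\operatorname{sinc}r>0.975$.

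Since $f$ decreases on $(0,\bar x]$, the numerator in (3) is nonpositive. Using $\cos\bar x=\bar x$, its absolute value satisfies
$$\cos a-a\operatorname{sinc}r\le r+(\cos a-\cos\bar x)+\frac{ar^2}6\le r\Big(1+\sin a+\frac r2+\frac{ar}6\Big)\le r\,(1.21+\sin a).$$
On the other hand,
$$\cos p-p=2r+2\sin a\sin r\ge r\,(2+1.95\sin a).$$
Because $\sin a>0.36$, the first quantity is at most $0.6$ times the second. Therefore
$$C^2\le0.36\,s(p)^2\,\frac{\cos p}{\bar x}\le\frac{s(p)^2}2 .$$

(b) We have $C\ge0$ because $f$ increases after $\bar x$. The function $x-\cos x$ is convex and vanishes at $\bar x$. The numerator in (3) is thus at most $a-\cos a\le(q-\cos q)/2$. The denominator is at least $\cos q$. Hence $C\le s(q)/2$, and $C^2\le\mu\gamma=s(q)^2/2$.

(c) Formula (3) gives $C^2=1/h(\theta)$. Also, $\mu=|1-s|/2$ and $\gamma=\max\{1,s\}$.

For $\theta\le\hat x$, the condition $C^2\le\mu\gamma$ reads $2\sin\theta+2\cos\theta-2-\theta\ge0$. The left side is strictly concave and vanishes at $0$ with positive slope. The condition is therefore equivalent to $\theta\le\theta_1$.

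For $\theta\ge\hat x$, the condition reads $hs(s-1)\ge2$. The left side increases from $0$ to $\infty$, so this is equivalent to $\theta\ge\theta_2$.

Between the thresholds, the second case of (6) applies and gives $\Gamma>\gamma$. Substituting $\nu^2-\mu^2=s$ into $\Gamma^2=C^2(D+\nu^2)/D$ gives (11).

(d) At $(0,\hat x)$ we have $\mu=0$ and $\gamma=1$, which gives equality. If $\gamma=0$, then $p=q=\bar x$ and $\Gamma=0$. If $\gamma>1$, then $\gamma=s(q)$ and $q>\hat x$, so
$$\Gamma(p,q)^2\le\Gamma(0,q)^2\le\gamma^2+1/h(q)\le\Gamma_\star^2\gamma^2 .$$

Let $0<\gamma\le1$. By enlarging the interval, we may assume that $s(p)=-\gamma$ and $s(q)=\gamma$, that is,
$$p=(1-\gamma)\cos p,\qquad q=(1+\gamma)\cos q.\tag{17}$$
Since $\Gamma^2\le\gamma^2+C^2$, it suffices to prove that $|C|\le\gamma\,|m(0,\hat x)|$.

We first show that $r\le\gamma\hat r$, where $\hat r=\hat x/2$. Suppose $\cos p\ge0.85$. Convexity of $s$ and $s'(\hat x)<5.5$ give $\hat x-q\ge0.18(1-\gamma)$. Hence
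$$q-p\le\hat x-1.03(1-\gamma)\le\gamma\hat x .$$
Suppose instead that $\cos p<0.85$. Then $p>0.55$ and $a>0.64$. Subtracting the equations in (17) gives $r=\gamma\cos a\cos r-\sin a\sin r$, so
$$\gamma\ge r(\sec a+\tan a)\ge r\,h(0.64)\ge1.99\,r\ge r/\hat r .$$

Next, put
$$t=\tan a\tan r=\frac{\cos p-\cos q}{\cos p+\cos q}\le\hat t:=\frac{1-\cos\hat x}{1+\cos\hat x}<1 .$$
Adding the equations in (17) gives $a=(1-\gamma t)\cos a\cos r$. Also, $\cos p\cos q=(1-t^2)\cos^2a\cos^2r$. Formula (3) becomes
$$|C|=\frac{\sec r-(1-\gamma t)\operatorname{sinc}r}{\sqrt{1-t^2}}\le\frac{(\sec r-1)+(1-\gamma\hat t)(1-\operatorname{sinc}r)+\gamma\hat t}{\sqrt{1-\hat t^2}},$$
because the middle expression increases with $t$.

Let $c_1=\sec\hat r-1$ and $c_2=1-\operatorname{sinc}\hat r$, and note that $c_1\ge c_2$. The Taylor coefficients of $\sec$ are nonnegative, so $\sec r-1\le\gamma^2c_1$. The function $1-\operatorname{sinc}$ is convex and increasing on $[0,\hat r]$, so $1-\operatorname{sinc}r\le\gamma c_2$. Thus
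$$\frac{|C|}\gamma\le\frac{\gamma c_1+(1-\gamma\hat t)c_2+\hat t}{\sqrt{1-\hat t^2}} .$$
The right side increases with $\gamma$ and equals $|m(0,\hat x)|$ at $\gamma=1$. ∎

For the next proofs, write $A_0=\tau L_0$ and $A=\tau L(\omega)$ with $\omega\in\mathcal W_\alpha$. Let $F=1/f$.

**Lemma 6.** The function $F$ is operator concave on $(0,\pi/2)$. Let $\psi$ be the nearest-point projection onto an interval $[p,q]\subset[0,\pi/2)$ with $q>0$. Then $F(A)\preceq U(A_0)$, where, with $\psi=\psi(x)$,
$$U(x)=\frac{F(\psi)}\psi\Big(\psi-s(\psi)(x-\psi)+\alpha\,\Gamma(p,q)\,x\Big).\tag{18}$$

*Proof.* By (13), $f=\sum_k1/\ell_k$, where each $\ell_k$ is affine and positive on $(0,\pi/2)$. For any finite partial sum and any symmetric $B$ with spectrum in this interval, the variational formula for parallel sums (cf. [11]) gives
$$y^\top\Big(\sum_k\ell_k(B)^{-1}\Big)^{-1}y=\min_{\sum y_k=y}\ \sum_ky_k^\top\ell_k(B)\,y_k .$$
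The right side is a minimum of affine functions of $B$, so it is concave. Passing to the limit proves operator concavity.

Put $B=\psi(A_0)$. Concavity gives
$$F(A)\preceq F(B)+DF(B)[A_0-B]+DF(B)[A-A_0].$$
Since $B$ commutes with $A_0$ and $F'(x)=-s(x)F(x)/x$, the first two terms give the first two terms of (18).

Write $A-A_0=\alpha A_0^{1/2}XA_0^{1/2}$ with $\|X\|\le1$, and work in an eigenbasis of $A_0$. The last term equals $-\alpha\,Q(\mathbf m\circ X)Q$, where $Q=(A_0B^{-1}F(B))^{1/2}$ and $\mathbf m$ is formed from the eigenvalues of $B$. By (9), this term is at most $\alpha\,\Gamma(p,q)\,Q^2$. ∎

### Proof of Theorem 1

(a) Let $B_0=\tau L(\omega)$, $B_1=\tau L(\omega')$ and $d=d_T(B_0,B_1)$. Then $d\le\max_e|\log(\omega_e/\omega'_e)|$. Consider the path
$$B_t=B_0^{1/2}\big(B_0^{-1/2}B_1B_0^{-1/2}\big)^tB_0^{1/2},\qquad0\le t\le1 .$$
It lies between the weighted harmonic and arithmetic means of $B_0$ and $B_1$, so its spectrum stays in $[p,q]$. It also satisfies $-dB_t\preceq\dot B_t\preceq dB_t$. By (4) and (9), for every $y\ne0$,
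$$\Big|\frac{\mathrm d}{\mathrm dt}\log\big(y^\top f(B_t)y\big)\Big|\le\Gamma(p,q)\,d .$$
Integration gives (12).

(b) Lemma 6 with $[p,q]=[p_0,q_0]$ gives $F(A)\preceq(1+\alpha\Gamma(p_0,q_0))F(A_0)$. Inverting proves the first bound.

For the second bound, put $E=(A-A_0)/\alpha$ and $A_t=A_0+tE$ for $0\le t\le\alpha$. From $-A_0\preceq E\preceq A_0$ we obtain
$$-\frac{A_t}{1-t}\preceq E\preceq\frac{A_t}{1+t},\qquad\operatorname{spec}A_t\subset[(1-t)p_0,(1+t)q_0].\tag{19}$$
Hence
$$\frac{\mathrm d}{\mathrm dt}\log\big(y^\top f(A_t)y\big)\le\frac{\Gamma((1-t)p_0,(1+t)q_0)}{1-t}.\tag{20}$$
Bound the numerator by its value at $t=\alpha$ and integrate. ∎

### Proof of Theorem 2

The weights $(1\pm\alpha)\omega_0$ attain the stated ratios along an extreme eigenvector of $L_0$. It remains to prove (2) with these radii.

*Upper bound in case (i).* By Lemma 3(a) and monotonicity, the right side of (20) is at most
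$$\frac{|s((1-t)p_0)|}{1-t}=\frac{\mathrm d}{\mathrm dt}\log f((1-t)p_0).$$
Integration gives the claim.

*Upper bound in cases (ii) and (iii).* Fix $t\in(0,\alpha]$, and put
$$q=(1+t)q_0,\qquad \Theta=s(q)>0,\qquad \beta=\frac{1+t}{1-t}.$$
By (19), the matrix $X=(1+t)A_t^{-1/2}EA_t^{-1/2}$ satisfies $-\beta I\preceq X\preceq I$. Take $p=\bar x$ in case (ii) and $p=0$ in case (iii). The spectrum of $A_t$ lies in $[p,q]$. Split $P=P_+-P_-$ with
$$P_+=\begin{pmatrix}C^2/\Theta&C\\C&\Theta\end{pmatrix},\qquad P_-=\begin{pmatrix}C^2/\Theta-s(p)&0\\0&0\end{pmatrix}.$$
Both matrices are positive semidefinite, and the second diagonal entry of $P_++\beta P_-$ is $\Theta$. We check the other hypotheses of Lemma 5.

In case (ii), $\beta\le q/\bar x<3$. By Lemma 3(b), the first diagonal entry is $(1+\beta)C^2/\Theta\le\Theta$. Also, $\beta\nu=\beta\Theta/2\le2\Theta$.

In case (iii), $q\ge\beta\theta_2$, so $\beta<2$ and $\Theta>1$. Thus $\beta\nu=\beta(\Theta+1)/2\le2\Theta$. The definition of $\theta_2$ gives
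$$\frac{2C^2}\Theta=\frac2{h(q)s(q)}\le s(\theta_2)-1 .$$
Since $s(x)/x=\sec x-1/x$ is increasing, the first diagonal entry is at most
$$\beta\Big(1+\frac{2C^2}\Theta\Big)\le\beta s(\theta_2)\le s(\beta\theta_2)\le\Theta .$$

In both cases, Lemma 5 and (4) yield
$$\frac{\mathrm d}{\mathrm dt}\log\big(y^\top f(A_t)y\big)\le\frac{s((1+t)q_0)}{1+t}=\frac{\mathrm d}{\mathrm dt}\log f((1+t)q_0).$$
Integration gives the claim.

*Lower bound.* Choose points $x_*,x'$ and an interval $\mathcal I$ as follows.

| Case | $x_*$ | $x'$ | $\mathcal I$ |
|---|---|---|---|
| (i) | $p_0$ | $(1+\alpha)p_0$ | $[x',\bar x]$ |
| (ii) | $q_0$ | $(1-\alpha)q_0$ | $[\bar x,x']$ |
| (iii) | $q_0$ | $(1-\alpha)q_0$ | $[0,x']$ |

By Lemma 3, the value of $\Gamma$ on $\mathcal I$ is $\gamma=|s(x')|$. Put $\Lambda=F(x')/F(x_*)$. We claim that $\Lambda\ge1+\alpha\gamma$. In case (i),
$$\Lambda=(1+\alpha)\exp\Big(-\int_{p_0}^{x'}\sec x\,\mathrm dx\Big)\ge(1+\alpha)(1-\alpha p_0\sec x')=1+\alpha\gamma .$$
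In the other two cases, $\log\Lambda=\int_{x'}^{q_0}s(x)\,\mathrm dx/x\ge\alpha\gamma$, which also proves the claim.

Apply Lemma 6 with the interval $\mathcal I$. At positive points of $\mathcal I$ we have $U=(1+\alpha\gamma)F\le\Lambda F$. Between $x_*$ and $x'$, the projection equals $x'$, so $U$ is affine there. Since $s(x')(x_*-x')=\alpha\gamma x_*$, formula (18) gives
$$U(x_*)=F(x')=\Lambda F(x_*).$$
Thus $U\le\Lambda F$ at both $x_*$ and $x'$. Concavity of $F$ extends this inequality to the segment between them.

Every eigenvalue of $A_0$ lies in $\mathcal I$ or in that segment. Hence $F(A)\preceq\Lambda F(A_0)$, and inversion gives
$$\Sigma(\omega)\succeq\frac{f(x')}{f(x_*)}\,\Sigma_0.\qquad∎$$

### Proof of Theorem 3

The upper bounds follow from (5), (9) and Theorem 1(a). By Lemma 4 and (10), the supremum of $S$ is at least
$$\sup_{0<z<1}\|P\circ X_z\|=\Gamma(0,\theta).$$

To see that the constant in (12) is optimal, replace the cycle weights $\omega_\pm$ by $e^{\mp t}\omega_\pm$. Because $\omega_+>\omega_-$, their sum decreases for small $t>0$, so the perturbed network remains in the class. As $t\downarrow0$, the ratio $d_T(\Sigma,\Sigma_0)/t$ tends to $\|\mathbf m\circ X\|$, with $X$ as in Lemma 4.

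The last assertion follows from Lemma 3(c). ∎

### Proof of Theorem 4

The inequalities follow from Lemma 1, (9) and Lemma 3(d). The cycles of Lemma 4 with $\theta=\hat x$ have $S_u=1$, and the supremum of their sensitivities is $\Gamma(0,\hat x)=\Gamma_\star$. This proves optimality.

If $q_0\le\bar x$, $p_0\ge\bar x$ or $q_0\ge\theta_2$, enlarge $[p_0,q_0]$ to $[p_0,\bar x]$, $[\bar x,q_0]$ or $[0,q_0]$, respectively. Parts (a)–(c) of Lemma 3 then give $\Gamma(p_0,q_0)=S_u$. ∎

### Proof of Lemma 4

The cycle is bipartite with constant weighted degree, so $\lambda_n=2(\omega_++\omega_-)=\theta/\tau$.

Label the nodes $(j,k)$ with $j\in\mathbb Z_N$ and $k\in\{1,2\}$. Heavy edges join $(j,1)$ to $(j,2)$, and light edges join $(j,2)$ to $(j+1,1)$. Let $L_+$ and $L_-$ be the Laplacians of these two edge sets. Then $L_0=L_++L_-$ and $L(\omega')=L_+-L_-$.

Put $\varphi=2\pi/N$. The complex vectors $(j,k)\mapsto e^{\mathrm i\varphi j}c_k$ form a two-dimensional space that is orthogonal to $\mathbf 1_n$ and invariant under $L_\pm$. On this space, $L_\pm$ act as $\omega_\pm u_\pm u_\pm^*$, where
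$$u_+=(1,-1)^\top,\qquad u_-=(e^{-\mathrm i\varphi},-1)^\top .$$

The matrix $G=[\sqrt{\omega_+}\,u_+,\ \sqrt{\omega_-}\,u_-]$ is invertible, and the restriction of $L_0$ is $GG^*$. The restriction of $X$ is therefore $V\operatorname{diag}(1,-1)V^*$, where $V=(GG^*)^{-1/2}G$ is unitary. In an eigenbasis of $GG^*$, it has diagonal entries $-z_N,z_N$ and off-diagonal entries of modulus $\sqrt{1-z_N^2}$. Here
$$z_N=\frac{y^*(L_+-L_-)y}{y^*(L_++L_-)y},$$
where $y$ is an eigenvector for the larger eigenvalue.

As $N\to\infty$, we have $u_-\to u_+$. The eigenvalues of $\tau GG^*$ therefore tend to $0$ and $\theta$, and
$$z_N\to\frac{\omega_+-\omega_-}{\omega_++\omega_-}=z .$$
The operator in (4) preserves this two-dimensional space. By continuity of $m$, the norm of its restriction tends to $\|P\circ X_z\|$. The norm of the full operator is at least as large. ∎
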